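# A Short Proof of the Approximation Guarantee for Degree-Corrected Spectral Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract:** Degree-corrected spectral clustering is a standard tool for community detection. Liu, Li and Zhong proved that, under a spectral gap assumption, its output is close in volume to a partition of minimal average conductance. Their proof, like the later analysis of Li et al., aligns the eigenvectors with the cluster indicators by an orthogonal matrix. This paper gives a short, self-contained proof that needs no alignment. The embedded points are read as normalized columns of the spectral projection, so the indicators themselves serve as orthonormal centers. Each output cluster is then matched by its largest overlap. The proof also lowers the constant in the hypothesis from 528 to 32, and that in the conclusion from 264 to 32.

**Keywords:** spectral clustering; degree-corrected Laplacian; conductance; orthogonal projection; $k$-means

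## 1. Introduction

Community detection asks for a division of a network into groups with few edges between them. Spectral clustering produces such a division by embedding the nodes with a few eigenvectors and applying $k$-means. A basic question is how far the result can be from the best division.

Throughout, $G=(V,E)$ is a simple undirected graph on $n$ nodes with adjacency matrix $W=(w_{uv})$. Its degrees are $d_v$, with extremes $d_{\min}$ and $d_{\max}$, and $D$ is the diagonal matrix of degrees. For $\tau\ge0$, the degree-corrected Laplacian is
$$L_\tau=(D+\tau I)^{-1/2}W(D+\tau I)^{-1/2}.$$

Ng et al. [1] clustered the normalized rows of the leading eigenvectors of $L_0$ (NJW). Following Chaudhuri et al. [2], Qin and Rohe [3] studied the regularized version with $\tau>0$ (RSC) under a random graph model. Peng et al. [4] analyzed spectral clustering without such a model, and Kolev and Mehlhorn [5] and Mizutani [6] improved their bounds. In 2022, Liu, Li and Zhong [7] extended Mizutani's analysis to RSC. In the notation of Section 2, their main result [7, Theorem 5] says that, after renumbering the output clusters,
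$$\Psi\le\frac{\mu_{\min}}{528\,k\alpha\mu_{\max}}\quad\Longrightarrow\quad \mu(A_i\Delta S_i)\le\frac{264\,k\alpha\mu_{\max}}{\mu_{\min}}\,\Psi\,\mu(S_i)\quad(1\le i\le k).\tag{1}$$

The proof in [7] builds reference centers from a singular value decomposition and estimates the error of this alignment. It then reaches a contradiction with a cost bound from [6] whose hypothesis ranges over all permutations of the clusters. For a different embedding, Macgregor and Sun [8] avoided the alignment and matched clusters by nearest centers. Their centers are only nearly orthogonal, and four lemmas are spent on separating them. Recently, Li et al. [9] combined orthogonal alignment with nearest-center matching for degree-corrected algorithms, in order to remove the smallness hypothesis. Their chain of results from Theorem 4.1 to Lemma 4.4, specialized to RSC and followed by a counting step, is the shortest earlier route to (1) that we know.

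This paper proves (1) without constructing any centers. We place the embedding isometrically in $\mathbb R^n$, where the cluster indicators are already orthonormal. This removes both the alignment theorem of [6,7,9] and the separation lemmas of [8]. The matching reduces to computing the variance of a weighted set of orthonormal vectors.

The ingredients have precedents. The Rayleigh quotient estimate comes from [4], and from [7] for $L_\tau$. A trace computation equivalent to ours appears in [8]. Bach and Jordan [10] compared eigenvectors with partitions through their projection matrices, and Meilă [11] obtained spectral bounds on the distance between good clusterings. Zhou and Amini [12] used the isometry invariance of $k$-means for blockmodels. The normalization estimate is the Dunkl–Williams inequality [13], a form of which is used in [6,7]. Lemma 1 is the familiar fact that the Gini impurity [14] is at least the misclassification rate. The final triangle inequality and counting step are standard; see Lei and Rinaldo [15]. Our contribution is to assemble these ideas into a shorter proof, and each is proved where it is used.

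Section 2 fixes the notation, and Section 3 contains the whole proof. Section 4 gives a by-product concerning $\tau$. Sections 5 and 6 contain conclusions and remarks.

## 2. Preliminary

The volume of $S\subseteq V$ is $\mu(S)=\sum_{v\in S}d_v$, and its conductance is $\phi(S)=|E(S,V\setminus S)|/\mu(S)$. We write $\Delta$ for symmetric difference, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_v$ for the standard basis vectors of $\mathbb R^n$.

Fix $k<n$ and a partition $\{S_1,\dots,S_k\}$ of $V$ into nonempty sets that minimizes $\frac1k\sum_i\phi(S_i)$. Denote the minimum by $\bar\phi_k(G)$, and let $\mu_{\min}$ and $\mu_{\max}$ be the smallest and largest of the $\mu(S_i)$. The normalized indicators
$$\bar g_i=\sum_{v\in S_i}\sqrt{\frac{d_v}{\mu(S_i)}}\;e_v\qquad(1\le i\le k)$$
are unit vectors with disjoint supports, so they are orthonormal.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $L_\tau$, with orthonormal eigenvectors $f_1,\dots,f_n$. As in [7], put
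$$\Psi=\frac{1-\rho+\rho\,\bar\phi_k(G)}{1-\lambda_{k+1}},\qquad\text{where }\rho=\frac{d_{\min}}{d_{\max}+\tau}.$$
We assume $\lambda_{k+1}<1$, so that $\Psi$ is defined. Since $|x^TWx|\le x^TDx\le x^T(D+\tau I)x$ for every $x$, all eigenvalues lie in $[-1,1]$. We also assume $d_{\min}>0$. This loses nothing, because otherwise $\Psi\ge1/2$ and the hypothesis of (1) fails.

**Algorithm 1** (RSC, as analyzed in [7]). *Input:* $W$, $k$, $\tau$.

1. Form $\bar F=[f_1,\dots,f_k]$, with rows $p_v=\bar F^Te_v$.
2. Set $y_v=p_v/\|p_v\|$. If $p_v=0$, let $y_v$ be any unit vector.
3. Run a $k$-means algorithm with approximation ratio $\alpha\ge1$ on the multiset containing $d_v$ copies of each $y_v$.

We keep the standing assumption of [7]:

**(A)** The $k$-means algorithm never separates the copies of a node.

The output is therefore a partition $\{A_1,\dots,A_k\}$ of $V$ with centers $z_1,\dots,z_k\in\mathbb R^k$. By the definition of $\alpha$, for all $c_1,\dots,c_k\in\mathbb R^k$,
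$$\mathrm{COST}:=\sum_{j=1}^k\sum_{v\in A_j}d_v\|y_v-z_j\|^2\le\alpha\sum_{i=1}^k\sum_{v\in S_i}d_v\|y_v-c_i\|^2.\tag{2}$$

## 3. Analysis of RSC Algorithm

We compare the two orthogonal projections of rank $k$
$$P=\bar F\bar F^T\qquad\text{and}\qquad Q=\sum_{i=1}^k\bar g_i\bar g_i^T.$$

**Theorem 1** (Structure Theorem). $\|P-Q\|_F^2\le2k\Psi$.

**Proof.** Every node satisfies $d_v/(d_v+\tau)\ge\rho$. Summing over ordered pairs, we get
$$\bar g_i^TL_\tau\bar g_i=\frac1{\mu(S_i)}\sum_{u,v\in S_i}w_{uv}\sqrt{\frac{d_u}{d_u+\tau}\cdot\frac{d_v}{d_v+\tau}}\ \ge\ \rho\,\bigl(1-\phi(S_i)\bigr).\tag{3}$$
The matrix $(I-L_\tau)-(1-\lambda_{k+1})(I-P)$ is positive semidefinite, since its eigenvalue on $f_j$ is $1-\lambda_j$ for $j\le k$ and $\lambda_{k+1}-\lambda_j$ for $j>k$. Hence
$$\|P-Q\|_F^2=2k-2\operatorname{tr}(PQ)=2\sum_{i=1}^k\bar g_i^T(I-P)\bar g_i\le2\sum_{i=1}^k\frac{1-\bar g_i^TL_\tau\bar g_i}{1-\lambda_{k+1}}\le2k\Psi.\qquad\square$$

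Since $\bar F^T\bar F=I$, the unit vectors $x_v=\bar Fy_v\in\mathbb R^n$ form an isometric copy of the embedding. For $v\in S_i$, the $v$-th column of $P$ points along $x_v$, and that of $Q$ points along $\bar g_i$. Thus, Theorem 1 can be read column by column.

**Theorem 2.** *Let $\omega=\sum_{i=1}^k\sum_{v\in S_i}d_v\|x_v-\bar g_i\|^2$. Then $\omega\le8k\mu_{\max}\Psi$ and $\mathrm{COST}\le\alpha\omega$.*

**Proof.** For $v\in S_i$, put $a=\|p_v\|$ and $b=\sqrt{d_v/\mu(S_i)}$. Then $Pe_v=ax_v$ and $Qe_v=b\bar g_i$, so
$$2(P-Q)e_v=(a+b)(x_v-\bar g_i)+(a-b)(x_v+\bar g_i).$$
The two summands are orthogonal, because $x_v$ and $\bar g_i$ are unit vectors. Therefore $b\|x_v-\bar g_i\|\le2\|(P-Q)e_v\|$, which gives
$$d_v\|x_v-\bar g_i\|^2\le4\mu_{\max}\|(P-Q)e_v\|^2.$$
Summing over $v$ and applying Theorem 1 proves the first claim. For the second, take $c_i=\bar F^T\bar g_i$ in (2) and note that $\|y_v-c_i\|=\|\bar F^T(x_v-\bar g_i)\|\le\|x_v-\bar g_i\|$. $\square$

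The next lemma says that a set mixing several optimal clusters has no good center.

**Lemma 1.** *Let $A\subseteq V$ and $m_i=\mu(A\cap S_i)$. For every $z\in\mathbb R^n$,*
$$\mu(A)-\max_im_i\le\sum_{i=1}^km_i\|\bar g_i-z\|^2.$$

**Proof.** We may assume $A\ne\emptyset$. The right side is smallest at the mean $z=\sum_im_i\bar g_i/\mu(A)$. By orthonormality, its value there is $\mu(A)-\sum_im_i^2/\mu(A)$. Finally, $\sum_im_i^2\le\mu(A)\max_im_i$. $\square$

**Theorem 3** (Main result). *Let $\{A_1,\dots,A_k\}$ be the output of Algorithm 1 under assumption (A). If $\Psi<\dfrac{\mu_{\min}}{32k\alpha\mu_{\max}}$, then the output clusters can be renumbered so that, for $i=1,\dots,k$,*
$$\mu(A_i\Delta S_i)\le32k\alpha\mu_{\max}\Psi\le\frac{32k\alpha\mu_{\max}}{\mu_{\min}}\,\Psi\,\mu(S_i).$$
*In particular, (1) holds.*

**Proof.** For each $j$, let $\sigma(j)$ be an index $i$ maximizing $\mu(A_j\cap S_i)$. Let $B=\bigcup_j(A_j\setminus S_{\sigma(j)})$ be the set of misplaced nodes. By the triangle inequality through $x_v$,
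$$\|\bar g_i-\bar Fz_j\|^2\le2\|\bar g_i-x_v\|^2+2\|y_v-z_j\|^2.$$
Applying Lemma 1 to each $A_j$ with $z=\bar Fz_j$, and then Theorem 2, we obtain
$$\mu(B)\le\sum_{i,j}\ \sum_{v\in S_i\cap A_j}d_v\|\bar g_i-\bar Fz_j\|^2\le2\omega+2\,\mathrm{COST}\le4\alpha\omega\le32k\alpha\mu_{\max}\Psi.\tag{4}$$
By hypothesis, $\mu(B)<\mu_{\min}$. If an index $i$ were not a value of $\sigma$, we would have $S_i\subseteq B$, which is impossible. So $\sigma$ is a permutation, and we renumber the $A_j$ to make it the identity.

Now $A_i\setminus S_i\subseteq B$ by definition. A node of $S_i\setminus A_i$ lies in $A_j\setminus S_j$ for some $j\ne i$, so it also belongs to $B$. Hence $A_i\Delta S_i\subseteq B$, and (4) gives the result. $\square$

## 4. The Dependence on $\tau$

Since $\Psi\ge(1-\rho)/2$, the quantity $\Psi$ is small only for nearly regular graphs. This restriction comes from (3) alone, and changing that one estimate removes it.

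**Corollary 1.** *Theorems 1–3 remain true when $\Psi$ is replaced by*
$$\Psi'=\frac1{1-\lambda_{k+1}}\left(\bar\phi_k(G)+\frac\tau k\sum_{i=1}^k\frac{|S_i|}{\mu(S_i)}\right).$$

**Proof.** For $s,t\ge0$, the inequality of arithmetic and geometric means gives
$$\bigl((1+s)(1+t)\bigr)^{-1/2}\ge\Bigl(1+\frac{s+t}2\Bigr)^{-1}\ge1-\frac{s+t}2.$$
Apply this to the equality in (3) with $s=\tau/d_u$ and $t=\tau/d_v$. By the symmetry of $W$,
$$\bar g_i^TL_\tau\bar g_i\ge\frac1{\mu(S_i)}\sum_{u,v\in S_i}w_{uv}\Bigl(1-\frac\tau{d_u}\Bigr)\ge1-\phi(S_i)-\frac{\tau|S_i|}{\mu(S_i)}.$$
The proof of Theorem 1 now gives $\|P-Q\|_F^2\le2k\Psi'$. The other two proofs use $\Psi$ only through this bound. $\square$

In this form, $\tau$ is measured against the average degree $\mu(S_i)/|S_i|$ of each cluster, and the extreme degrees do not appear. A similar size penalty occurs in the regularized conductance of Zhang and Rohe [16].

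## 5. Conclusions

The guarantee of [7] follows from a trace bound for $P-Q$, a comparison of the columns of these two matrices, and one variance computation. The argument uses no singular value decomposition, no estimate of the separation between centers, and no case analysis over permutations. It proves a stronger conclusion under a weaker hypothesis.

## 6. Discussion

The optimality of $\{S_1,\dots,S_k\}$ was never used. The results hold for any partition into $k$ nonempty sets, with its own average conductance in place of $\bar\phi_k(G)$. Likewise, (4) holds for every value of $\Psi$, and the smallness hypothesis serves only to make $\sigma$ a permutation.

As in [7], the results concern $k$-means with degree weights. We do not claim that the constant 32 or the factor $\mu_{\max}/\mu_{\min}$ is best possible.
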